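# THE COST OF STATIONARITY IN DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A system with finitely many states is observed on days $n=0,1,2,\dots$. Each day one of finitely many actions is taken. Action $a$ in state $s$ earns $i(s,a)$ and leads to state $s'$ with probability $q(s'\mid s,a)$. Income on day $n$ is given weight $w_n$. Blackwell [3] proved that, when $w_n=\beta^n$, a single stationary policy is optimal from every initial state. We determine how much of this theorem survives for other weights, in the worst case over all finite problems. As in [3], one policy must serve for all initial states unless we say otherwise.

For general summable weights, Blackwell's theorem is essentially all there is. Suppose incomes lie in $[0,1]$, and let $D$ be the $\ell^1$ distance from $w$ to the geometric sequences. The worst-case loss of the best stationary policy lies between $D/9$ and $D$ (Theorem 1). If incomes are merely nonnegative and all weights are positive, the fraction of the optimum that a stationary policy can guarantee is exactly $1/K$, where $K$ is the least factor within which $w$ is geometric (Theorem 2). In both cases the guarantee comes from pretending that the weights are geometric.

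For a fixed horizon of $N$ days, we allow the policy to randomize and to use $m\le N$ memory states. With incomes in $[0,1]$, the worst-case loss is $\{N(N-m)/m\}^{1/2}$, up to an absolute constant factor (Theorem 3). With nonnegative incomes we find the guaranteed fraction exactly, for all $N$ and $m$ (Theorem 4). It is $N^{-N}$ for $m=1$, and only $1/4$ for $m=N-1$. No method guarantees more than guessing the date afresh each day.

The special place of geometric weights has been known since Strotz [12]. Feinberg and Shwartz [6] showed that stationary policies need not be optimal when two discount factors are combined. Kozachinskiy [9] proved that a continuous payoff with stationary optimal policies in all finite problems is a discounted sum, with discount factors that may depend on the transition labels. These results concern exact optimality. The guarantees in Theorems 1 and 2 are easy perturbation bounds, akin to those of Lattimore and Hutter [10]. Our contribution is the matching examples, for every sequence of weights. For a fixed horizon, Chatterjee and Ibsen-Jensen [5] studied the size of the counters needed to reach a target. Stationary policies are compared with general ones in [11] and [14], for special incomes or with factors depending on the number of states. We know of no earlier determination of the four quantities treated here.

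**2. Definitions and notation.** The weights are nonnegative, summable and not all zero. For sequences we write $\|x\|=\sum|x_n|$ and $\langle x,y\rangle=\sum x_ny_n$. We put $0^0=1$.

A *policy* $\pi$ may randomize and may use the whole past. Its return from initial state $s$ is
$$V_s(\pi)=\sum_{n\ge0}w_n\,E\,i(s_n,a_n).$$
Put $U_s=\sup_\pi V_s(\pi)$. The *loss* of $\pi$ from $s$ is $U_s-V_s(\pi)$. A *stationary* policy $f$ takes action $f(s)$ whenever the state is $s$.

An *$m$-state policy* has a memory $k\in\{1,\dots,m\}$, whose initial distribution may depend on the initial state. Each day it draws the action and the next memory from a distribution depending only on the current pair $(s,k)$. A 1-state policy is called *randomized stationary*.

We use two standard facts. First, for $w_n=\beta^n$ with $0\le\beta<1$, some stationary $f$ has $V(f)=U$, and $f(s)$ attains the maximum in
$$U_s=\max_a\Big[i(s,a)+\beta\sum_{s'}q(s'\mid s,a)U_{s'}\Big]$$
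([3], Section 3). We call such an $f$ *$\beta$-optimal*. Second, if $w_n=0$ for $n\ge N$, backward induction gives functions $f_0,\dots,f_{N-1}$ such that using $f_n$ on day $n$ is optimal from every state.

In our examples a *track* is a finite string of states, passed one per day whatever the action. The *dead* state is absorbing and pays nothing. Incomes that are not mentioned are zero.

**3. Stationary policies for general weights.** Let $L(w)$ be the supremum of
$$\min_f\max_s\,[U_s-V_s(f)]$$
over all finite problems with $0\le i\le1$. Put
$$D(w)=\inf\Big\{\sum_n|w_n-c\beta^n| : c\ge0,\ 0\le\beta<1\Big\}.$$

THEOREM 1. *For every $w$,*
$$D(w)/9\le L(w)\le D(w).$$
*Moreover, for each $\epsilon>0$ there is a problem with incomes in $[0,1]$, two actions, and only one state where the choice matters, which has two states $s,s'$ such that*

(a) *every stationary policy loses at least $D(w)/9-\epsilon$ from $s$ or from $s'$;*

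(b) *every randomized stationary policy loses at least $D(w)/18-\epsilon$ on average when the initial state is $s$ or $s'$ with equal probability.*

PROOF. Let $f$ be $\beta$-optimal. Let $x_n$ and $y_n$ be the expected incomes on day $n$ under any policy and under $f$, from the same state. Then $\sum\beta^n(x_n-y_n)\le0$ and $|x_n-y_n|\le1$. Hence, for $c\ge0$,
$$\sum w_n(x_n-y_n)\le\sum(w_n-c\beta^n)(x_n-y_n)\le\sum|w_n-c\beta^n|.$$
This proves the upper bound.

For the lower bound we compare a decision made at once with the same decision made after a geometric delay. For $0\le b<1$ and $0\le\theta\le1$ put
$$u_n=(1-b)\sum_{t\ge0}b^tw_{n+t+1},\qquad e=\theta w-(1-\theta)u.$$
The sequence $u$ depends continuously on $b$ in the norm $\|\cdot\|$. Since the tail sums of $w$ tend to zero, $\|u\|\to0$ as $b\to1$. Let $\Theta(b)$ be the set of $\theta$ minimizing $\|e\|$. It is a closed interval, because $\|e\|$ is convex in $\theta$.

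We claim that $b$ and $\theta\in\Theta(b)$ can be chosen so that
$$b=0\ \text{ and }\ \theta\le\tfrac13,\qquad\text{or}\qquad\theta=\tfrac13. \tag{1}$$
Consider the set of $b$ for which $\Theta(b)$ meets $[0,\frac13]$, and the set for which it meets $[\frac13,1]$. Both are closed in $[0,1)$, and together they cover it. Comparison with $\theta=0$ shows that every minimizer has $\theta\|w\|\le2\|u\|$, so the first set contains all $b$ near 1. If it also contains 0, the first alternative of (1) holds. Otherwise both sets are nonempty, so they share a point $b$, and $\frac13\in\Theta(b)$.

We show next that (1) implies
$$D(w)\le9\|e\|. \tag{2}$$
If $0\le\gamma<1$ and $v_{n+1}=\gamma v_n+r_n$, then $v_{n+1}-\gamma^{n+1}v_0=\sum_{k\le n}\gamma^{n-k}r_k$. Therefore
$$\sum_n|v_n-\gamma^nv_0|\le\|r\|/(1-\gamma). \tag{3}$$
In the first case of (1) we have $w_{n+1}=\gamma w_n-e_n/(1-\theta)$, with $\gamma=\theta/(1-\theta)$. So (3) gives $D(w)\le\|e\|/(1-2\theta)\le3\|e\|$.

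In the second case $w=2u+3e$. Put $v=(1-b)w+bu$. Then $v_{n+1}=u_n$ and $v=(2-b)u+3(1-b)e$. With $\gamma=1/(2-b)$ this reads
$$v_{n+1}=\gamma v_n-3(1-\gamma)e_n.$$
By (3), $\sum|u_n-\gamma^{n+1}v_0|\le3\|e\|$. Hence $\sum|w_n-2\gamma^{n+1}v_0|\le9\|e\|$, and (2) is proved.

As $d$ ranges over the sequences with all $|d_n|\le1$, the pairs $(\langle w,d\rangle,-\langle u,d\rangle)$ fill a compact convex set in the plane. By the minimax theorem,
$$\max_d\min\{\langle w,d\rangle,-\langle u,d\rangle\}=\min_\theta\|\theta w-(1-\theta)u\|\ge D(w)/9.$$
Truncating a maximizer, we obtain a finitely supported $d$ for which $A=\langle w,d\rangle$ and $B=-\langle u,d\rangle$ are both at least $D(w)/9-\epsilon$.

Now let the two actions at $s$ begin two tracks ending in the dead state. Counting the day of the choice as day 0, the first pays $\max(d_n,0)$ on day $n$ and the second pays $\max(-d_n,0)$. At $s'$ the system stays with probability $b$ and otherwise moves to $s$.

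From $s$, the first action is better than the second by $A$. From $s'$, always taking the second is better than always taking the first by $B$. A policy that takes the first with probability $p$ therefore loses at least $(1-p)A$ from $s$ and at least $pB$ from $s'$. This gives (a) and (b). ∎

For relative loss the constant factor disappears. Let $\rho(w)$ be the largest number such that every finite problem with $i\ge0$ has a stationary $f$ with $V_s(f)\ge\rho(w)U_s$ for all $s$. Let $K(w)$ be the infimum of those $K$ for which there are $c>0$ and $0<\beta<1$ with
$$c\beta^n\le w_n\le Kc\beta^n\qquad\text{for all }n. \tag{4}$$
If there is no such $K$, put $K(w)=\infty$.

THEOREM 2. *If all $w_n$ are positive, then $\rho(w)=1/K(w)$. No larger fraction can be guaranteed even in deterministic problems with two actions.*

The proof uses the stability of additive sequences, as in Hyers [7], and a ladder resembling the procrastination examples of Kleinberg and Oren [8].

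PROOF. Under (4), a $\beta$-optimal $f$ has $V(f)\ge V(\pi)/K$ for every $\pi$. Thus $\rho(w)\ge1/K(w)$. For the converse suppose $\rho=\rho(w)>0$. In each problem below, $f$ denotes a stationary policy with $V(f)\ge\rho U$.

Fix $t,n\ge1$ and $y>0$. Let a state offer either 1 at once or $y$ after $n$ days, and let a track of $t$ days lead to that state. Put $\alpha=w_0/w_n$ and $\alpha'=w_t/w_{t+n}$. If $f$ accepts the first offer, then $y\le\min(\alpha,\alpha')/\rho$. If it accepts the second, then $y\ge\rho\max(\alpha,\alpha')$. Since $y$ is arbitrary, $\rho^2\max(\alpha,\alpha')\le\min(\alpha,\alpha')$.

With $a_n=\log(w_n/w_0)$ and $C=2\log(1/\rho)$, this says
$$|a_{t+n}-a_t-a_n|\le C.$$
So $a_n+C$ is subadditive and $a_n-C$ is superadditive. By Fekete's lemma, $a_n/n$ has a finite limit $\log\beta$, and $|a_n-n\log\beta|\le C$. Thus $z_n=w_n/\beta^n$ is bounded away from 0 and $\infty$. Summability gives $\beta<1$.

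Now fix $j\ge0$, $h\ge1$ and $\lambda>0$, and build a ladder with rungs $0,\dots,M$. At rung $l$ one may stop, and is then paid $(\lambda\beta^{-h})^l$ after $j$ days. If $l<M$ one may instead climb, reaching rung $l+1$ in $h$ days. Starting at rung $k$ and stopping at rung $l$ returns
$$\beta^{j-hk}\lambda^lz_{j+h(l-k)}. \tag{5}$$

Take $\lambda<1$ and $M$ large. By (5) and the bounds on $z$, the policy $f$ cannot climb from 0 all the way to $M$. So it stops at some rung $k<M$. Starting there, and comparing with stopping one rung higher, we get $z_j\ge\rho\lambda z_{j+h}$.

Take $\lambda>1$ and $M$ large. Now $f$ cannot stop at rung 0. Let $l\ge1$ be the first rung where it stops. Starting at $l-1$, and comparing with stopping at once, we get $\lambda z_{j+h}\ge\rho z_j$.

Letting $\lambda\to1$ in both inequalities gives $\inf z_n\ge\rho\sup z_n$. Hence (4) holds with $K=1/\rho$. ∎

For instance, the quasi-hyperbolic weights $1,b\beta,b\beta^2,\dots$, with $0<b\le1$ and $0<\beta<1$, have $\rho=b$. The hyperbolic weights $(1+n)^{-p}$, with $p>1$, have $\rho=0$.

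**4. Finite memory policies for a fixed horizon.** In Theorems 3 and 4, $w_n=1$ for $n<N$ and $w_n=0$ afterwards. For $1\le m\le N$, define $L(N,m)$ and $\rho(N,m)$ as we defined $L(w)$ and $\rho(w)$, but with $m$-state policies in place of stationary ones.

THEOREM 3. *For $1\le m\le N$,*
$$\frac1{144}\Big(\frac{N(N-m)}m\Big)^{1/2}\le L(N,m)\le\Big(\frac{N(N-m)}m\Big)^{1/2}.$$
*The lower bound holds from a single initial state of a deterministic problem with two actions.*

Thus, for $0<\epsilon\le1$, the number of memory states needed to keep the loss per day below $\epsilon$ is of order $\min(N,\epsilon^{-2})$. The upper bound replaces the horizon by a random one, a device used by Carr [4] in option pricing.

PROOF. Let the memory start at 1 and advance after each day with probability $p=m/N$, independently of everything else. Let $\tau$ be the number of days completed at the $m$th advance. That advance and all later ones leave the memory at $m$. The variable $\tau$ has mean $N$ and variance $N(N-m)/m$.

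Put $W^{m+1}=0$. For $k=m,\dots,1$, let $W^k$ be the optimal return, and $f^k$ an optimal stationary policy, for discount factor $1-p$ and incomes $i(s,a)+p\sum_{s'}q(s'\mid s,a)W^{k+1}_{s'}$. Then
$$W^k_s=\max_a\Big[i(s,a)+\sum_{s'}q(s'\mid s,a)\big((1-p)W^k_{s'}+pW^{k+1}_{s'}\big)\Big],$$
and $f^k(s)$ attains the maximum.

Iterating this equation shows that no policy has expected income greater than $W^1_s$ over the first $\tau$ days. It also shows that the $m$-state policy $\pi$ which uses $f^k$ in memory $k$ earns exactly $W^1_s$ over those days. Since incomes lie in $[0,1]$,
$$V_s(\pi)\ge W^1_s-E(\tau-N)^+,\qquad W^1_s\ge U_s-E(N-\tau)^+.$$
So $\pi$ loses at most $E|\tau-N|\le(\operatorname{Var}\tau)^{1/2}$.

For the lower bound we must show that no chain with $m$ states keeps much better time. For variances this is due to Aldous and Shepp [1], and in discrete time to Telek [13]. A large variance may come from rare large errors, which cost little here, so we need a truncated form.

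LEMMA 1. *Let $X\le\infty$ be the number of moves made before stopping by a chain on $m$ states, with fixed probabilities of moving and stopping and any initial distribution. Let $g\ge1$, $n\ge m-1+g$ and $R=\frac16(g+g^2/m)^{1/2}$. Then*
$$E\min(|X-n|,R)\ge R/6.$$

PROOF OF LEMMA 1. Note that $R<g/4$. On the event $X=\infty$ there is nothing to prove.

For a finite path, let $k_0$ be the first state, and let $k_{r+1}$ be the state following the last visit to $k_r$. Continue until the final state $k_l$ is reached. These states are distinct, so $l\le m-1$. The path consists of the $l$ moves $k_r\to k_{r+1}$ and, at each $k_r$, a string of first-return loops avoiding $k_0,\dots,k_{r-1}$. Let $F_r(z)$ be the sum, over such loops at $k_r$, of the probability of the loop times $z$ to its length.

It suffices to prove the inequality conditionally on a sequence $k_0,\dots,k_l$ of positive probability. Then each $F_r(1)<1$, and $Y=X-l$ has generating function
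$$\prod_{r=0}^l\frac{1-F_r(1)}{1-F_r(z)}=e^{h(z)-h(1)},\qquad h(z)=-\sum_r\log(1-F_r(z))=\sum_{j\ge1}\nu_jz^j.$$
All $\nu_j$ are nonnegative. So $Y$ is distributed as $\sum jZ_j$, where the $Z_j$ are independent Poisson variables with means $\nu_j$.

For $0<z<1$ we have $h''\ge\sum_r\{F_r'/(1-F_r)\}^2\ge(h')^2/m$. Writing $\kappa=\sum j\nu_jz^j$, we obtain
$$\sum j^2\nu_jz^j\ge\kappa+\kappa^2/m. \tag{6}$$

Put $y=n-l\ge g$, and suppose, for a contradiction, that $E\min(|Y-y|/R,1)<1/6$. Since $1-\cos x\le\min(|x|,2)$, we have $E\cos\theta(Y-y)\ge2/3$ for $0\le\theta\le2/R$. The characteristic function of $Y$ has modulus $\exp\{-\sum\nu_j(1-\cos j\theta)\}$, so for these $\theta$
$$\sum\nu_j(1-\cos j\theta)\le\log\tfrac32.$$
Average over $\theta$, and use $1-(\sin2x)/(2x)\ge\frac12\min(x^2,1)$. This gives
$$\eta=\sum\nu_j\min(j^2/R^2,1)\le2\log\tfrac32<\tfrac56. \tag{7}$$

Let $\mu=\sum_{j\le R}j\nu_j$. Apply Chebyshev's inequality to $\sum_{j\le R}jZ_j$, and use $P(Z_j>0)\le\nu_j$ for $j>R$. We find $P(|Y-\mu|\ge R)\le\eta<5/6$. Also $P(|Y-y|\ge R)<1/6$. Hence $|\mu-y|<2R$, and so $\mu>g/2$.

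Take $z=e^{-1/R}$. Then $\kappa\ge\mu/e>g/(2e)$, and (6) yields
$$\sum j^2\nu_jz^j\ge\frac{g+g^2/m}{4e^2}=\frac{9R^2}{e^2}>R^2.$$
But $x^2e^{-x}\le\min(x^2,1)$ for $x\ge0$, so by (7) the same sum is at most $\eta R^2<R^2$. This contradiction proves the lemma.

To finish the theorem, let $m<N$, and put $g=\lceil(N-m)/2\rceil$ and $n=N-g$. Then $n\ge m-1+g$. In the initial state one may wait, earning $\frac12$ and staying there. Or one may leave along a track that pays 1 on each of $g$ days, beginning with the day of departure, and ends in the dead state.

It is optimal to wait exactly $n$ days, and waiting $X$ days loses at least $\frac12\min(|X-n|,g)$. While an $m$-state policy waits, its memory is a chain of the kind in Lemma 1. Its loss is therefore at least
$$\frac R{12}=\frac1{72}\Big(g+\frac{g^2}m\Big)^{1/2}\ge\frac1{144}\Big(\frac{N(N-m)}m\Big)^{1/2}.\qquad∎$$

Randomization is essential to the upper bound. Without it, $X<m$ or $X=\infty$ in the last problem, and the loss is at least $(N-m)/4$.

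For relative loss a small memory is of far less use. Write $N=n_1+\dots+n_m$, with positive integers $n_k$ differing by at most 1.

THEOREM 4. *For $1\le m\le N$,*
$$\rho(N,m)=\prod_{k=1}^mn_k^{-n_k}.$$
*In particular $\rho(N,m)=(m/N)^N$ when $m$ divides $N$. No larger fraction can be guaranteed even in deterministic problems, and even by policies that use the date and the whole past to select each day one of $m$ fixed randomized stationary rules.*

PROOF. Denote the product by $\rho^*$, and let $f_0,\dots,f_{N-1}$ be optimal. Keep the date modulo $m$ in memory. Each day choose $t$ uniformly from the dates in $\{0,\dots,N-1\}$ that agree with the memory, and use $f_t$. The guesses are independent of the system, and all are correct with probability $\rho^*$. Since incomes are nonnegative, this policy earns at least $\rho^*U$.

For the converse, let $H\ge N$ be an integer and let $M>1$. Besides the dead state, the states are the pairs $(x,u)$, where $x$ and the $N$ coordinates of $u$ lie in $\{0,\dots,H-1\}$. The coordinates of $u$ are indexed modulo $N$. The actions are $0,\dots,N-1$:

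- Action 0 pays $M^{Hx+u_x}$ and leads to the dead state.
- Action $r\ge1$ adds 1 to $u_{x+r}$ and then adds 1 to $x$. If the result is out of range, it leads to the dead state.

Let $G$ be the set of states whose $N+1$ coordinates are all at most $H-N$. Start from $s=(x,u)\in G$. The actions $N-1,N-2,\dots,1,0$ raise the coordinate $u_{x+N-1}$ on each of the first $N-1$ days, and collect on the last. The exponent of $M$ in the payment is
$$H(x+N-1)+u_{x+N-1}+N-1.$$
Any other sequence of actions collects nothing, or collects earlier, or raises that coordinate less often. In each case it earns at most $1/M$ times as much. So for any policy $\pi$,
$$V_s(\pi)/U_s\le P(s)+1/M, \tag{8}$$
where $P(s)$ is the probability that $\pi$ takes the optimal sequence.

Let the $m$ rules be $\sigma_k(r\mid s)$, and put $p_r(s)=\max_k\sigma_k(r\mid s)$. At a given state, assign each action to a rule attaining this maximum, and suppose rule $k$ receives $l_k$ actions. The arithmetic–geometric mean inequality and the convexity of $l\log l$ give
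$$\prod_{r=0}^{N-1}p_r(s)\le\prod_kl_k^{-l_k}\le\rho^*. \tag{9}$$

Let $T_ns$ be the state on day $n$ of the optimal path from $s\in G$. However the rules are selected,
$$P(s)\le\prod_{n=0}^{N-1}p_{N-1-n}(T_ns).$$
Each map $T_n$ is one-to-one. Put $G'=\bigcap_{n<N}T_nG$. Multiply over $s\in G$, discard the factors belonging to states outside $G'$, and use (9):
$$\prod_{s\in G}P(s)\le\prod_{s\in G'}\prod_rp_r(s)\le(\rho^*)^{|G'|}.$$
So some $s\in G$ has $P(s)\le(\rho^*)^{|G'|/|G|}$.

Each set $T_nG$ contains $(H-N+1)^{N+1}$ of the $H^{N+1}$ pairs $(x,u)$. Hence $|G'|/|G|\to1$ as $H\to\infty$. Letting $H$ and $M$ tend to infinity in (8) completes the proof. ∎

The number of states in our constructions is not bounded, and we do not claim that the constants 9 and 144 are best. The first example below shows what limits there are to sharpening Theorem 1. The second concerns a policy chosen for a known initial state, where the upper bound of Theorem 4 no longer applies.

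EXAMPLE 1. *The inequality $L\le D$ has the best constant, even for decreasing weights, but it is not an identity.* Let $w=(2,\beta,\beta^2,\dots)$, so that $D\le1$. Take $\beta$ near 1 and put $\eta=1-\beta^2$. A state offers two round trips of two days each, with incomes $(\beta-\eta,0)$ and $(0,1)$. Always taking the first loses at least $\eta\sum_{k\ge1}\beta^{2k}=\beta^2$. Always taking the second loses at least $\beta-2\eta$. Thus $L/D\to1$ as $\beta\to1$.

Now let $w=(1,1,0,\dots)$. In each state take an action that is optimal on day 0. Use it if its income is within $\frac12$ of the largest available, and otherwise use an action of largest income. From a state of the first kind, at most $\frac12$ is lost, all on day 1. From a state of the second kind, more than $\frac12$ is gained on day 0 and at most 1 is lost on day 1. So $L\le\frac12$.

On the other hand, $d=(2\sqrt2-3,1,-1,-1,\dots)$ satisfies $\sum d_n\beta^n\le0$ for $0\le\beta<1$, because $\beta-\beta^2/(1-\beta)\le3-2\sqrt2$. Hence $D\ge\langle w,d\rangle=2\sqrt2-2>\frac12$.

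EXAMPLE 2. *For horizon $N\ge2$ and nonnegative incomes, randomized stationary policies cannot guarantee a fraction greater than $2^{2-N}$, even from a single known initial state.* We use nested scales on a tree, an idea found in Bansal and Nagarajan [2].

Attach an open interval $I_\alpha$ to each finite sequence $\alpha$ of integers from $\{1,\dots,N-1\}$, beginning with $I_\emptyset=(0,1)$. Cut $I_\alpha$ at points $\lambda_1>\dots>\lambda_{N-2}$, and call the open pieces, from right to left, $I_{\alpha1},\dots,I_{\alpha,N-1}$. Put
$$c_\alpha(l)=1+\sum_{j=l}^{N-2}\lambda_j.$$
For $\lambda\in I_{\alpha l}$, the unique minimizer of $c_\alpha(l')+\lambda l'$ is $l'=l$.

There is a decision state $s_\alpha$ for each $\alpha$ with sum less than $N-1$. A journey to $s_\alpha$ takes $l$ days with probability $M^{-c_\alpha(l)}$, for $1\le l\le N-1$, and otherwise ends in the dead state. Here $M\ge N$. The initial state begins a journey to $s_\emptyset$.

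At $s_\alpha$ the policy announces a number $l$. If the sequence $\alpha l$ has sum less than $N-1$, a journey to $s_{\alpha l}$ begins. Otherwise the system goes to the dead state. If the sum is exactly $N-1$, the announcement is paid the reciprocal of the probability that all the journeys take the announced times.

A policy that knows the date can announce the true times. It earns 1 in expectation from each of the $2^{N-2}$ sequences with sum $N-1$.

The announcements of a randomized stationary policy can be drawn in advance. Fix an announced sequence $(l_1,\dots,l_k)$ with sum $N-1$. Take $\lambda$ in its interval, and write $c_r$ for the function governing the $r$th journey. Any different actual times $l_r'$ with sum at most $N-1$ satisfy
$$\sum c_r(l_r')>\sum c_r(l_r)+\lambda\sum(l_r-l_r')\ge\sum c_r(l_r).$$
Their contribution to the return vanishes as $M\to\infty$. So every randomized stationary policy earns at most $1+o(1)$.

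For a known initial state, the fraction guaranteed by randomized stationary policies therefore lies between $N^{-N}$ and $2^{2-N}$. We have not determined it exactly.
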